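# An exact trade-off between convergence rates for a class of minimization-based noise level-free parameter choice rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard minimization-based noise level-free rules converge under a Muckenhoupt-type noise condition, but the rates known under a source condition alone are in general suboptimal. We determine how far these rates can be improved for compact operators whose consecutive singular values have ratio tending to one. We treat arbitrarily weighted, stable estimators of the propagated data error. They must satisfy a mild decay condition and be either monotone in the data coefficients, or homogeneous and subadditive on a geometric parameter grid. The quasi-optimality and Hanke–Raus functionals are examples.

Let $\nu$ be the constant in the noise condition and let $\theta=2\mu/(2\mu+1)$. If such a rule has Hölder exponent at least $\theta_0\in(\theta,1]$ at all nonzero infinitely smooth solutions, then its exponent at a generic solution of smoothness $\mu$ is at most $\theta(1+\nu\theta)/(1+\nu\theta_0)$. Hence no such rule is order optimal for two smoothness indices. If the filter has sufficient qualification, a reweighted Hanke–Raus rule that uses $\nu$ attains the bound for all these $\mu$ at once. For Landweber iteration and spectral cutoff, we also find the exact worst-case order of the heuristic discrepancy rule on closed source balls not containing zero. It is polynomial in the noise level in both cases.

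**Key words.** regularization, heuristic parameter choice rule, lower bounds, Muckenhoupt condition, Hanke–Raus rule, Landweber iteration

**AMS subject classifications.** 65J20, 47A52, 65J22

## 1. Introduction

When the noise level $\delta$ of an ill-posed problem is unknown, the regularization parameter is often chosen by minimizing a functional $\alpha\mapsto\psi(\alpha,y_\delta)$ of the data. By Bakushinskii's theorem [2], such a rule cannot converge for all noise. Kindermann and Neubauer [11, 15] showed that the quasi-optimality rule does converge if the noise satisfies an inequality of Muckenhoupt type. Kindermann [10] extended this to an abstract class of subadditive functionals. The noise condition holds almost surely for coloured Gaussian noise in many mildly ill-posed problems [12].

The rates in this theory fall short of the optimal ones. For a solution in $R((A^*A)^\mu)$, the optimal order is $\delta^\theta$ with $\theta=2\mu/(2\mu+1)$. The rate in [10, Theorem 5.1] is $\delta^{\theta\mu/\mu_0}$ for a method with qualification index $\mu_0$. For Landweber iteration it is $|\log\delta|^{-\mu}$ [10, Theorem 5.3]. For spectral cutoff, a rate is obtained only under a further condition on the solution [10, Theorem 5.4].

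Rates of the first type reappear in [13, 14]. Optimal rates are known under regularity conditions on the solution [8, 10, 13, 14] and in Bayesian models [3, 9]. Raus and Hämarik [16] proved that some local minimizer of the quasi-optimality functional is always a good parameter. These results do not say whether a sharper analysis, or a better functional, could remove the loss for the global minimizer. We know of no lower bound that applies to a whole class of functionals under the noise condition.

In this paper we answer the question for the functionals of Assumption 2.3 below and for operators satisfying (2.1). The class contains the homogeneous functionals that satisfy the basic estimates of [10] and are either invariant under sign changes of the singular vectors or evaluated on a geometric grid. It also allows an arbitrary weight depending on $\alpha$, subject to a mild decay condition. Let $\nu$ be the constant in the noise condition. We prove that the convergence exponent of every rule in the class, as a function of the smoothness, lies below one of the curves

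$$
G_{\nu,\theta_0}(\theta)=\min\Big\{\theta_0,\ \theta\,\frac{1+\nu\theta}{1+\nu\theta_0}\Big\},\qquad 0<\theta_0\le1. \tag{1.1}
$$

Each curve is attained by an explicit rule depending on $\nu$ and $\theta_0$, provided the filter has sufficient qualification. For rates that must hold for every $\nu$, the same is true with

$$
G_{\infty,\theta_0}(\theta)=\min\{\theta_0,\ \theta^2/\theta_0\}.
$$

A curve meets the optimal exponent $\theta$ only at $\theta=\theta_0$. Within this class, one can therefore choose where a rule is optimal, but it cannot be optimal twice.

We also improve the upper bounds of [10]. For Landweber iteration with the heuristic discrepancy rule, the worst-case error on a closed source ball not containing zero has exact order $\delta^{\theta^2}|\log\delta|^{-\theta/2}$. For spectral cutoff it has exact order $\delta^{\theta^2}$.

Section 2 describes the setting and the class of functionals. Section 3 proves the lower bounds, and Section 4 analyzes the rules that attain them. Section 5 treats iterated Tikhonov regularization, Landweber iteration and spectral cutoff. Section 6 discusses the meaning and the limits of the results.

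## 2. Noise level-free rules and their exponents

Let $A:X\to Y$ be a compact injective operator with dense range between infinite-dimensional real Hilbert spaces, scaled so that $\|A\|<1$. We write its singular system as $A\phi_n=\sqrt{\lambda_n}\,v_n$ with $\lambda_1\ge\lambda_2\ge\dots$, and we put $x_n=(x,\phi_n)$ and $z_n=(z,v_n)$. We assume that

$$
\lambda_{n+1}/\lambda_n\to1. \tag{2.1}
$$

This holds, for example, if $\lambda_n\sim cn^{-s}$. It is used only for the lower bounds on the error.

For $\mu>0$, let $X_\mu=R((A^*A)^\mu)$ with norm $\|x\|_\mu^2=\sum\lambda_n^{-2\mu}x_n^2$, and let $X_\infty=\bigcap_\mu X_\mu$. Throughout,

$$
b=\mu+\tfrac12,\qquad \theta=\theta(\mu)=\mu/b,\qquad\text{so that}\quad 1/b=2(1-\theta).
$$

We set $\theta(\infty)=1$. The letters $c,C$ denote positive constants independent of $\alpha$ and of the noise levels.

The parameter set $M\subset(0,1]$ is such that $M\cup\{0\}$ is closed and, for some $c_0>0$, $M$ meets $[c_0t,t]$ for every $t\in(0,1]$. The regularization operators are $R_\alpha=g_\alpha(A^*A)A^*$, with residual functions $r_\alpha(\lambda)=1-\lambda g_\alpha(\lambda)$. We assume that $r_\alpha(\lambda)$ is lower semicontinuous in $\alpha$ and that, for $0<\lambda\le\lambda_1$,

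$$
0\le r_\alpha\le1,\qquad g_\alpha\le\frac1{c_0\alpha},\qquad r_\alpha(\lambda)\ge c_0\ \ (\lambda<\alpha),\qquad r_\alpha(\lambda)\le1-c_0\ \ (\lambda\ge\alpha). \tag{2.2}
$$

The filter *has qualification* $\mu_0<\infty$ if $r_\alpha(\lambda)\le C(\alpha/\lambda)^{\mu_0}$. It has qualification $\infty$ if it has every finite one. Our examples are:

- $m$-times iterated Tikhonov regularization, $r_\alpha=(\alpha/(\alpha+\lambda))^m$, with qualification $m$;
- Landweber iteration, $r_\alpha=(1-\lambda)^{1/\alpha}$ for $1/\alpha\in\mathbb N$, with qualification $\infty$;
- spectral cutoff, $r_\alpha=1_{\{\lambda<\alpha\}}$, with qualification $\infty$.

The components of the error are

$$
\big(R_\alpha(Ax+e)-x\big)_n=-r_\alpha(\lambda_n)x_n+(1-r_\alpha(\lambda_n))\lambda_n^{-1/2}e_n. \tag{2.3}
$$

For $0<t\le1$ and $p\in\{1,2\}$, define seminorms on $Y$ by

$$
S_t(z)^2=\sum_{\lambda_n\ge t}\frac t{\lambda_n}z_n^2,\qquad
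T_{p,t}(z)^2=\sum_{\lambda_n<t}\Big(\frac{\lambda_n}t\Big)^{p-1}z_n^2,\qquad
|z|_t^2=S_t(z)^2+T_{1,t}(z)^2 .
$$

Thus $|z|_t^2=\sum\min\{1,t/\lambda_n\}z_n^2$. The function $|z|_t$ is continuous and nondecreasing in $t$, and $|z|_t/\sqrt t$ is nonincreasing. Moreover,

$$
\sqrt t\,\|z\|\le|z|_t\le\|z\|,\qquad |Ax|_t\le\sqrt t\,\|x\|,\qquad \sqrt\alpha\,\|R_\alpha z\|\le C|z|_\alpha. \tag{2.4}
$$

We use the noise classes of [10, Definition 4.4], keeping track of the constant. A number $t_1\in(0,1]$ is fixed throughout.

**Definition 2.1.** *The set $\mathcal N_p(\nu)$ consists of all nonzero $e\in Y$ with $S_t(e)^2\le\nu\,T_{p,t}(e)^2$ for $0<t\le t_1$.*

A small $\nu$ means rough noise. For instance, if $\lambda_n\sim cn^{-s}$ and $e_n^2=n^{-1-\sigma}$ with $0<\sigma<s$, then $e\in\mathcal N_1(\nu)$ for any $\nu>\sigma/(s-\sigma)$, once $t_1$ is small enough.

Given $\psi:M\times Y\to[0,\infty)$, let $\alpha^*(z)$ be a global minimizer of $\psi(\cdot,z)$. All results hold for every way of breaking ties.

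**Definition 2.2.** *For $0<\nu<\infty$, let*

$$
E_\nu(x,\delta)=\sup\big\{\|R_{\alpha^*(Ax+e)}(Ax+e)-x\| : e\in\mathcal N_1(\nu),\ \|e\|\le\delta\big\},
$$

*where the error counts as infinite if no minimizer exists. The* exponent at $x$ *and the* profile *of the rule are*

$$
\gamma_\nu(x)=\sup\{s>0: E_\nu(x,\delta)=O(\delta^s)\text{ as }\delta\to0\},\qquad
\Gamma_\nu(\mu)=\inf_{0\ne x\in X_\mu}\gamma_\nu(x),
$$

*with $\sup\emptyset=0$. We also put $\Gamma_\infty=\inf_{\nu<\infty}\Gamma_\nu$.*

The constants in these rates may depend on $x$ and $\nu$. The solution $x=0$ is excluded, as in [10, Theorem 5.1].

Let $I_j=(2^{-j-1},2^{-j}]$. We study the following functionals.

**Assumption 2.3.** *We have $\psi(\alpha,z)=w(\alpha)\,d(\alpha,z)$ with an arbitrary weight $w:M\to[1,\infty)$. There is $\kappa\ge1$ such that the following hold for all $\alpha\in M$.*

**H1.** *For all $z,e\in Y$, $\ d(\alpha,z+e)\le\kappa\,(d(\alpha,z)+|e|_\alpha)$.*

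**H2.** *For all $e\in\mathcal N_1(1/\kappa)\cap\mathcal N_2(40)$, with these two classes taken for $t_1=1$, we have $\sqrt\alpha\,\|R_\alpha e\|\le\kappa\,d(\alpha,e)$.*

**H3.** *One of the following alternatives holds, the same one for all $\alpha$:*

- *(a) $d(\alpha,z)\le\kappa\,d(\alpha,z')$ whenever $|z_n|\le|z_n'|$ for all $n$;*
- *(b) $d(\alpha,\cdot)$ is continuous and absolutely homogeneous, $d(\alpha,z+z')\le\kappa(d(\alpha,z)+d(\alpha,z'))$, and each $I_j$ contains at most $\kappa$ points of $M$.*

**H4.** *For each $u\in X_\infty$ there is $s>0$ such that*

$$
m_u(\eta):=\inf_{\alpha\in M}w(\alpha)\big(d(\alpha,Au)+\eta\big)=O(\eta^s)\qquad(\eta\to0).
$$

To compare this with [10], take $w=\alpha^{-1/2}$. The rate analysis there uses subadditivity and the estimates [10, (3.9), (4.9), (4.10)]:

$$
\|R_\alpha e\|\le C\psi(\alpha,e)\ \text{ on the noise class},\qquad
\psi(\alpha,z)\le C\frac{\|z\|}{\sqrt\alpha},\qquad
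\psi(\alpha,Ax)\le C\|R_\alpha Ax-x\|.
$$

The first estimate, on $\mathcal N_2(40)$ or on any $\mathcal N_1(\nu)$, gives H2. Splitting $e$ at $\lambda=\alpha$ and using subadditivity with the other two gives H1. The third gives H4 if the filter has a positive qualification.

Condition H3(a) holds whenever $\psi(\alpha,z)$ is the norm of a function of $AA^*$ applied to $z$. The Hanke–Raus functionals for our three filters satisfy Assumption 2.3, and so does the quasi-optimality functional for the first two. For these, H2 is [10, Proposition 4.5], and H1 and H4 follow directly from their spectral form. More generally, H3(a) holds for homogeneous subadditive functionals that do not depend on the signs of the singular vectors.

**Lemma 2.4.** *Suppose that each $d(\alpha,\cdot)$ is continuous, absolutely homogeneous, subadditive with constant $\kappa$, and invariant under arbitrary sign changes of the coefficients. Then H3(a) holds with a larger constant.*

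*Proof.* Fix an integer $N>\kappa$. Expanding $(1+t)/2$ in base $N$ shows that every $t\in[-1,1]$ has the form $\sum_{k\ge1}N^{-k}t_k$, where each $t_k$ is a sum of $N-1$ signs. Hence, if $|z_n|\le|z'_n|$ for all $n$, then $z=\sum_kN^{-k}z^{(k)}$, where each $z^{(k)}$ is a sum of $N-1$ sign changes of $z'$. Subadditivity and continuity give
$$d(\alpha,z)\le\sum_k(\kappa/N)^k\,N\kappa^N\,d(\alpha,z').\qquad\square$$

## 3. Abstract lower bounds

The main result of this section is Theorem 3.6. Throughout the section, $\psi$ satisfies H1–H3. For $\nu<\infty$ we write

$$
a_\nu=\frac{\nu}{2(1+\nu)},\qquad\text{so that}\qquad 1-\frac{a_\nu}b=\frac{1+\nu\theta}{1+\nu}. \tag{3.1}
$$

### 3.1. Test vectors

By (2.1), the number of eigenvalues in $(2^{-j},2^{-j+1})$ tends to infinity. For each $j$ from some $j_0\ge1$ on, choose one of them, $\ell_j=\lambda_{n(j)}$, and put $\chi_j=v_{n(j)}$. Infinitely many indices $n$ are not chosen.

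We call $u\in X_\infty$ a *centre* if $u_{n(j)}=0$ for all large $j$. Finite singular expansions are centres. Centres with infinitely many nonzero coefficients are also dense in every $X_\mu$: add to a finite expansion a small multiple of $\sum2^{-n}e^{-1/\lambda_n}\phi_n$, summed over the indices not chosen.

**Lemma 3.1.** *For every choice of $t_1$ the following hold.*

*(i) Let $0<\varepsilon\le1/4$ and $h>0$. Let $e$ lie in the closed span of $\{\chi_i:i\ge K\}$ and satisfy $h2^{-\varepsilon i}\le(e,\chi_i)\le Bh2^{-\varepsilon i}$ for $i\ge K$. Then $e\in\mathcal N_1(20B^2\varepsilon)\cap\mathcal N_2(40B^2)$.*

*(ii) Let $0<a<a_\nu$. There is $\nu'<\nu$ such that, for all small $\beta>0$, some $e^\beta\in\mathcal N_1(\nu')$ has nonnegative coefficients and satisfies*
$$T_{1,t}(e^\beta)\asymp|e^\beta|_t\asymp\min\{1,t/\beta\}^a\quad\text{uniformly in }t\text{ and }\beta.$$

*(iii) Let $\nu'<\nu$. There is $c=c(\nu,\nu')>0$ with this property: if $e\in\mathcal N_p(\nu')$ and $|f|_t\le c\,T_{p,t}(e)$ for all $t\le t_1$, then $e+f\in\mathcal N_p(\nu)$. In particular, for fixed $e\in\mathcal N_p(\nu')$, we have $e+A\xi\in\mathcal N_p(\nu)$ whenever $\|\xi\|$ is small enough.*

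*Proof.* (i) Let $k\ge K$ be the least index with $\ell_k<t$. If $k=K$, then $S_t(e)=0$. Otherwise $2^{-k}<\ell_k<t<2^{-k+2}$, and

$$
S_t(e)^2\le4B^2h^22^{-2\varepsilon k}\sum_{i\ge1}2^{-i/2}\le10B^2h^22^{-2\varepsilon k}.
$$

On the other hand, $T_{1,t}(e)^2\ge h^22^{-2\varepsilon k}/(2\varepsilon)$ and $T_{2,t}(e)^2\ge h^22^{-2\varepsilon k}/4$.

(ii) Put $e^\beta_n=\beta^{-a}(\lambda_n^{2a}-\lambda_{n+1}^{2a})^{1/2}$ if $\lambda_n<\beta$, and $e_n^\beta=0$ otherwise. For $t\le\beta$, let $k$ be the least index with $\lambda_k<t$. Then $T_{1,t}(e^\beta)^2=(\lambda_k/\beta)^{2a}$, and

$$
S_t(e^\beta)^2\le t\beta^{-2a}\int_{\lambda_k}^\infty2a\lambda^{2a-2}\,d\lambda=\frac{2a}{1-2a}\,\frac t{\lambda_k}\,T_{1,t}(e^\beta)^2.
$$

Here $2a/(1-2a)<\nu$. By (2.1), $t/\lambda_k\to1$ uniformly in $t\le\beta$ as $\beta\to0$. For $t\ge\beta$, we have $S_t(e^\beta)=0$ and $T_{1,t}(e^\beta)=T_{1,\beta}(e^\beta)$.

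(iii) The first claim follows from
$$S_t(e+f)\le(\sqrt{\nu'}+c)\,T_{p,t}(e),\qquad T_{p,t}(e+f)\ge(1-c)\,T_{p,t}(e).$$
For the second, choose $n$ with $e_n\ne0$ and put $t_2=\min\{t_1,\lambda_n\}$. For $t\le t_2$, the noise condition gives $T_{p,t}(e)\ge|e_n|\sqrt{t/(\nu'\lambda_n)}$. For $t\ge t_2$, we have $T_{p,t}(e)\ge\sqrt{t_2}\,T_{p,t_2}(e)$. Thus $T_{p,t}(e)/\sqrt t$ is bounded below, and (2.4) applies. $\square$

Condition H2 concerns only noise. The next lemma shows that the functional must also respond to certain finite expansions, which can be part of the exact data.

**Lemma 3.2.** *Let $\varepsilon_0=1/(20\kappa)$. There are $L\in\mathbb N$ and $c_1>0$ such that the vectors $f_j=\sum_{i=0}^L2^{-\varepsilon_0i}\chi_{j+i}$ satisfy*

$$
d(\alpha,sf_j)\ge c_1|s|\qquad\text{for } j\ge j_0,\ \alpha\in M\cap I_j,\ s\in\mathbb R.
$$

*Proof.* Let $e=\sum_{i\ge0}2^{-\varepsilon_0i}\chi_{j+i}$ and $s\neq0$. By Lemma 3.1(i), H2 applies to $se$. Since $\alpha<\ell_j<4\alpha$, (2.2) gives $d(\alpha,se)\ge c_0|s|/(2\kappa)$. Choose $L$, independently of $j$, so that $\|e-f_j\|\le c_0/(4\kappa^2)$. Then H1 gives the claim with $c_1=c_0/(4\kappa^2)$. $\square$

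These vectors can be superposed with little cancellation. This is the only place where H3 is used.

**Lemma 3.3.** *Let $\mathcal J$ be a nonempty set of integers $j\ge j_0$, and let $z\in Y$ satisfy $(z,\chi_i)\ge0$ for $i\ge\min\mathcal J$. For $j\in\mathcal J$, let $h_j,\pi_j>0$, with $\sum h_j<\infty$ and $\sum\pi_j\le1$. Then there are $s_j\in[h_j,4h_j]$ such that $y=z+\sum_{j\in\mathcal J}s_jf_j$ satisfies*

$$
d(\alpha,y)\ge c\,\pi_j\big(h_j+d(\alpha,z)\big)\qquad\text{for } j\in\mathcal J,\ \alpha\in M\cap I_j .
$$

*The constant depends only on $\kappa$ and $c_0$.*

*Proof.* Under H3(a), take $s_j=h_j$. The coefficients of $y$ dominate in modulus those of $z$ and those of $h_jf_j$, so Lemma 3.2 gives the claim.

Under H3(b), we use a union bound. Let $s_j=\sigma\sigma_j$, where $\sigma$ is uniform on $[1,2]$, $\sigma_j$ is uniform on $[h_j,2h_j]$, and all these variables are independent. Fix $j$, $\alpha\in M\cap I_j$ and $\zeta>0$. Consider two realizations $y,\tilde y$ with $d(\alpha,y)\le\zeta$ and $d(\alpha,\tilde y)\le\zeta$.

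If they differ only in $\sigma_j$, then Lemma 3.2 gives $c_1|\sigma_j-\tilde\sigma_j|\le d(\alpha,y-\tilde y)\le2\kappa\zeta$. If they differ only in $\sigma$, then $(\tilde\sigma-\sigma)z=\tilde\sigma y-\sigma\tilde y$, and so $|\sigma-\tilde\sigma|\,d(\alpha,z)\le4\kappa\zeta$. Applying Fubini's theorem to each observation yields

$$
\big(h_j+d(\alpha,z)\big)\,\mathbb P\big(d(\alpha,y)\le\zeta\big)\le C_1\zeta,\qquad C_1=2\kappa/c_1+4\kappa.
$$

Take $\zeta=\pi_j(h_j+d(\alpha,z))/(2\kappa C_1)$ and sum over $j$ and $\alpha\in M\cap I_j$. The total probability of the exceptional events is at most $1/2$. $\square$

### 3.2. Two data vectors

The first data vector comes from a solution in $X_\mu$ and noise of size $\delta$. It also lies within a larger distance $\eta$ of smooth exact data.

**Proposition 3.4.** *Let $\mu,\nu,\rho>0$ and $0<a\le1/2$, and let $u$ be a centre. There are $c,\eta_0>0$ such that, for all $0<\delta\le\eta\le\eta_0$, there exist $y\in Y$ and a nonempty open subset $O$ of $\{x\in X_\mu:\|x-u\|_\mu<\rho\}$ with the following properties.*

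*(i) We have $\|y-Au\|\le\eta$. For every $x\in O$, $\ y-Ax\in\mathcal N_1(\nu)$ and $\|y-Ax\|\le\delta$.*

*(ii) If $x\in O$ and $\alpha\in M$ satisfy $\|R_\alpha y-x\|\le c\eta^\theta$, then*

$$
d(\alpha,y)\ge c\,\delta^{1-a/b}\alpha^a\qquad\text{and}\qquad d(\alpha,y)\ge c\,|\log\delta|^{-2}d(\alpha,Au).
$$

*Proof.* Put $B=4(L+1)2^L$. Choose $0<\varepsilon\le1/4$ with $20B^2\varepsilon<\nu$ and $2\varepsilon\le\min\{a,b-a\}$. Define integers $J$ and $K\ge J+2$ by

$$
2^{-bJ}\le\eta<2^{-b(J-1)},\qquad 2^{-b(K-2)}\le\delta<2^{-b(K-3)}.
$$

Take $\eta_0<1/2$ so small that $J\ge\max\{j_0,L\}$ and $u_{n(j)}=0$ for $j\ge J$. With a constant $\tau>0$ to be fixed, apply Lemma 3.3 for $j\ge J$ to

$$
z=Au+\tau2^{-bJ}\chi_{J+1},\qquad h_j=\tau\,2^{-b\min\{j,K\}-\varepsilon|j-K|},\qquad \pi_j=\tfrac14(1+|j-K|)^{-2},
$$

except that the term $\tau2^{-bJ}\chi_{J+1}$ is to be incorporated in the blocks: we take $z=Au$ and increase the single amplitude $h_{J+1}$ to $\tau2^{-bJ}$. Split the resulting vector as $y=A\bar x+e$, where

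$$
A\bar x=Au+\sum_{J\le j<K}s_jf_j,\qquad e=\sum_{j\ge K}s_jf_j .
$$

Since $\|A^{-1}f_j\|_\mu\le C2^{bj}$, summing geometric series gives

$$
\|\bar x-u\|_\mu\le C\tau,\qquad\|e\|\le C\tau\delta,\qquad\|y-Au\|\le C\tau\eta .
$$

Fix $\tau$ with $C\tau<\min\{1,\rho\}$. For $i\ge K$ we have $h_i\le(e,\chi_i)\le Bh_i$, and all other coefficients of $e$ vanish. Hence $e\in\mathcal N_1(20B^2\varepsilon)$ by Lemma 3.1(i). By Lemma 3.1(iii), assertion (i) holds for every sufficiently small open ball $O$ around $\bar x$.

Next we exclude two ranges of $\alpha$. If $\alpha>2^{-J}$, then $\ell_{J+1}<\alpha$ and $(e,\chi_{J+1})=0$. By (2.3),
$$\|R_\alpha y-\bar x\|\ge c_0h_{J+1}\ell_{J+1}^{-1/2}\ge c_0\tau2^{-\mu J}\ge c\eta^\theta .$$
If $\alpha\in I_j$ with $j\ge4bK$, then $j\ge K+L$, so $\bar x_{n(j)}=0$. Since $\ell_j>\alpha$,
$$\|R_\alpha y-\bar x\|\ge c_0h_j\ell_j^{-1/2}\ge c\,2^{-bK+j/4}\ge c.$$

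After shrinking $O$ and decreasing $c$ by a fixed factor, the hypothesis of (ii) therefore forces $\alpha\in I_j$ with $J\le j<4bK$. For these $j$ we have $\pi_j\ge c|\log\delta|^{-2}$. By the choice of $\varepsilon$, we also have

$$
\pi_jh_j\ge c\,2^{-b\min\{j,K\}-2\varepsilon|j-K|}\ge c\,2^{-bK-a(j-K)}\ge c\,\delta^{1-a/b}\alpha^a.
$$

Both estimates in (ii) now follow from Lemma 3.3 with $z=Au$. $\square$

The second data vector comes from the smooth solution $u$. Its noise is spread evenly over the dyadic scales down to a point, and beyond that point decays almost as fast as $\mathcal N_1(\nu)$ permits.

**Proposition 3.5.** *Let $0<a<a_\nu$ and $0<\vartheta<1$. Let $u$ be a centre with infinitely many nonzero coefficients and $\gamma_\nu(u)>\vartheta$. For every small $\eta>0$ there is $y'\in Y$ such that $\alpha'=\alpha^*(y')$ exists and*

$$
|y'-Au|_t\le C|\log\eta|^3\,\eta^{1-2a(1-\vartheta)}\,t^a\qquad(0<t\le1), \tag{3.2}
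$$

$$
m_u(\eta)\le C|\log\eta|^3\,\psi(\alpha',y'). \tag{3.3}
$$

*Proof.* Choose $j_1\ge j_0$ with $u_{n(j)}=0$ for $j\ge j_1$. Let $\beta=2^{-J}$ satisfy $\beta\le\eta^{2(1-\vartheta)}<2\beta$, so that $J\asymp|\log\eta|$. With $e^\beta$ from Lemma 3.1(ii), apply Lemma 3.3 to

$$
z=Au+J^3\eta\,e^\beta,\qquad\mathcal J=\{j_1,\dots,J\},\qquad h_j=J\eta,\qquad\pi_j=1/J .
$$

Call the resulting vector $y'$. Put $f=\sum s_jf_j$ and $e'=y'-Au=J^3\eta\,e^\beta+f$.

We have $\|f\|\le CJ^2\eta$ and $\|A^{-1}f\|\le CJ\eta\beta^{-1/2}$. Since $a<1/2$, (2.4) gives

$$
|f|_t\le CJ^2\eta\min\{1,t/\beta\}^{1/2}\le\frac CJ\,T_{1,t}(J^3\eta\,e^\beta).
$$

By Lemma 3.1(iii), $e'\in\mathcal N_1(\nu)$ for small $\eta$. Also $|e'|_t\le CJ^3\eta\min\{1,t/\beta\}^a$. This proves (3.2) and shows that $\|e'\|\le CJ^3\eta$.

Because $\gamma_\nu(u)>\vartheta$, the minimizer $\alpha'$ exists for small $\eta$, and $\|R_{\alpha'}y'-u\|=o(\eta^\vartheta)$. This excludes two ranges of $\alpha'$.

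- If $\alpha'\le\beta$, the component $n(J)$ in (2.3) is at least $c_0J\eta/\sqrt{2\beta}\ge c\eta^\vartheta$.
- If $\alpha'>2^{-j_1}$, take a fixed $n$ with $\lambda_n<2^{-j_1}$ and $u_n\ne0$. The error is at least $c_0|u_n|-\|e'\|/\sqrt{\lambda_n}$, which does not tend to zero.

Thus $\alpha'\in I_j$ for some $j\in\mathcal J$, and Lemma 3.3 gives $d(\alpha',y')\ge c\eta$. By H1,

$$
d(\alpha',Au)+\eta\le\kappa\,d(\alpha',y')+CJ^3\eta\le CJ^3d(\alpha',y').
$$

Multiplying by $w(\alpha')$ proves (3.3). $\square$

### 3.3. The trade-off theorem

We now evaluate the functional for the second data vector at the parameter chosen for the first. Both values then carry the same weight, which is why no regularity of $w$ is needed.

**Theorem 3.6 (Trade-off).** *Let $\psi$ satisfy Assumption 2.3, let $0<\nu<\infty$, and let $0<\theta_0\le1$. Suppose that $\gamma_\nu(u)\ge\theta_0$ for all nonzero $u\in X_\infty$. Then, for every $\mu$ with $\theta<\theta_0$,*

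$$
\gamma_\nu(x)\le\theta\,\frac{1+\nu\theta}{1+\nu\theta_0} \tag{3.4}
$$

*for all $x$ in a dense $G_\delta$ subset of $X_\mu$.*

*Proof.* Let $s$ exceed the right-hand side of (3.4), and write $P(t)=1-2a(1-t)$. By (3.1), we can choose $a\in(0,a_\nu)$ and $\vartheta\in(\theta,\theta_0)$ such that $k=P(\vartheta)/P(\theta)>1$ satisfies $sk>\theta$. Then choose $\varepsilon>0$ with

$$
k\ge1+2\varepsilon,\qquad s(k-\varepsilon)>\theta(1+\varepsilon).
$$

For small $\eta$, put $\tilde\eta=\eta^{1+\varepsilon}$ and $\delta=\eta^{k-\varepsilon}$. Since $1-a/b=P(\theta)$, we have

$$
\delta\le\tilde\eta,\qquad\delta^s=o(\tilde\eta^{\theta}),\qquad|\log\eta|^3\eta^{P(\vartheta)}\le\delta^{1-a/b}. \tag{3.5}
$$

Fix $\rho>0$ and a centre $u$ with infinitely many nonzero coefficients. Note that $m_u(\eta)\ge\eta>0$. There are arbitrarily small $\eta$ with

$$
m_u(\tilde\eta)\le|\log\eta|^{-6}\,m_u(\eta). \tag{3.6}
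$$

Indeed, otherwise iteration along $\eta_{i+1}=\eta_i^{1+\varepsilon}$ would give $\log m_u(\eta_i)\ge-Ci^2$, whereas H4 gives $\log m_u(\eta_i)\le C-c(1+\varepsilon)^i$.

Take a small $\eta$ satisfying (3.6). Let $y$ and $O$ be given by Proposition 3.4 for the pair $\delta\le\tilde\eta$. Let $y'$ and $\alpha'$ be given by Proposition 3.5 for $\eta$. We claim that

$$
E_\nu(x,\delta)>\delta^s\qquad\text{for all }x\in O. \tag{3.7}
$$

Suppose this fails at some $x\in O$. Then $\alpha=\alpha^*(y)$ exists, and by (3.5), Proposition 3.4(ii) applies to it. Together with H1, (3.2) and (3.5), this gives

$$
d(\alpha,y')\le\kappa\big(d(\alpha,Au)+|y'-Au|_\alpha\big)\le C|\log\eta|^2d(\alpha,y).
$$

Since $\alpha$ minimizes $\psi(\cdot,y)$ and $\|y-Au\|\le\tilde\eta$, H1 also gives $\psi(\alpha,y)\le\kappa\,m_u(\tilde\eta)$. Using (3.3) and the minimality of $\alpha'$, we obtain

$$
m_u(\eta)\le C|\log\eta|^3\psi(\alpha,y')\le C|\log\eta|^5\psi(\alpha,y)\le C|\log\eta|^5m_u(\tilde\eta).
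$$

For small $\eta$ this contradicts (3.6). Thus (3.7) holds.

The centres considered are dense and $\rho$ is arbitrary. Hence, for each $N$, the set

$$
\{x\in X_\mu: E_\nu(x,\delta)>\delta^s\text{ for some }\delta<1/N\}
$$

has dense interior. On the intersection of these sets, $\gamma_\nu\le s$. Let $s$ decrease along a sequence to the right-hand side of (3.4), and apply Baire's theorem. $\square$

**Corollary 3.7.** *Let $\psi$ satisfy Assumption 2.3, let $0<\nu\le\infty$, and put $\theta_0=\min\{1,\sup_\mu\Gamma_\nu(\mu)\}$. If $\theta_0>0$, then*
$$\Gamma_\nu(\mu)\le G_{\nu,\theta_0}(\theta)\qquad\text{for all }\mu>0.$$
*In particular, $\Gamma_\nu(\mu)\ge\theta(\mu)$ holds for at most one $\mu$.*

*Proof.* For $\theta\ge\theta_0$ the bound equals $\theta_0$ and holds by definition. For $\theta<\theta_0$ and finite $\nu$, apply Theorem 3.6, noting that $X_\infty$ lies in every $X_\mu$. For $\nu=\infty$, apply the theorem with each finite noise constant and let that constant tend to infinity. Finally, if $\Gamma_\nu(\mu_2)\ge\theta(\mu_2)$, then $\theta_0\ge\theta(\mu_2)$. Hence $\Gamma_\nu(\mu_1)<\theta(\mu_1)$ for all $\mu_1<\mu_2$. $\square$

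**Remark 3.8.** The quasi-optimality rule is usually analyzed on the classes $\mathcal N_2$. The noise vectors constructed above also lie in such a class, with a constant independent of $\delta$ and $\eta$.

In Proposition 3.4, Lemma 3.1(i) and (iii) give the class $\mathcal N_2(41B^2)$ once $O$ is small enough. In Proposition 3.5, suppose first that $t\le2\beta$. Summing the squared coefficients of $e^\beta$ over $t/4\le\lambda_n<t/2$ gives
$$T_{2,t}(e')\ge cJ^3\eta(t/\beta)^a\ge c\,S_t(e').$$
For $t>2\beta$ we have $S_t(e')=S_t(f)\le CJ\eta$. This vanishes unless $t\le\ell_{j_1}$, and in that case the largest $\ell_j$ below $t$ gives $T_{2,t}(e')\ge J\eta/2$.

Consequently, Theorem 3.6 remains true if $\gamma_\nu(x)$ is replaced, in both hypothesis and conclusion, by the infimum over $\nu_2$ of the exponents for the classes $\mathcal N_1(\nu)\cap\mathcal N_2(\nu_2)$.

## 4. Analysis of reweighted Hanke–Raus rules

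We now show that Corollary 3.7 is sharp. Let the filter have qualification $\mu_0\in(0,\infty]$. This need not be its largest qualification, so $\mu_0$ is a design parameter. Define

$$
d_{\mu_0}(\alpha,z)=\|q_\alpha(AA^*)z\|,\qquad
q_\alpha(\lambda)=\begin{cases}\big(\alpha/(\alpha+\lambda)\big)^{\mu_0+1/2},&\mu_0<\infty,\\ r_\alpha(\lambda),&\mu_0=\infty,\end{cases}
$$

and

$$
\psi_{\nu,\mu_0}=w_\nu\,d_{\mu_0},\qquad
w_\nu(\alpha)=\alpha^{-a_\nu}\exp\sqrt{|\log\alpha|}\quad(\nu<\infty),\qquad w_\infty(\alpha)=\alpha^{-1/2}.
$$

For iterated Tikhonov regularization of order $m$, $\psi_{\infty,m}$ is the functional of Hanke and Raus [7]. The functional $\psi_{\infty,\infty}(\alpha,z)=\|AR_\alpha z-z\|/\sqrt\alpha$ defines the heuristic discrepancy rule, denoted by $\psi_{HR,\infty}$ in [10].

Let $\mu\le\mu_0$ be finite, and abbreviate $d=d_{\mu_0}$. We have $q_\alpha(\lambda)\ge c$ for $\lambda<\alpha$, and $q_\alpha(\lambda)\le C\min\{1,\alpha/\lambda\}^b$. Hence

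$$
c\,T_{1,\alpha}(z)\le d(\alpha,z)\le C|z|_\alpha,\qquad d(\alpha,Ax)\le C\alpha^b\|x\|_\mu. \tag{4.1}
$$

We also have $r_\alpha\le Cq_\alpha^\theta$. Applying Hölder's inequality to

$$
\sum q_\alpha(\lambda_n)^{2\theta}x_n^2=\sum\big(q_\alpha(\lambda_n)^2\lambda_nx_n^2\big)^\theta\big(\lambda_n^{-2\mu}x_n^2\big)^{1-\theta}
$$

gives

$$
\|R_\alpha Ax-x\|\le C\,d(\alpha,Ax)^\theta\|x\|_\mu^{1-\theta}. \tag{4.2}
$$

This is the interpolation argument familiar from discrepancy principles and from the a posteriori estimate of Hanke and Raus [5, 7].

The weight $w_\nu$ is suggested by the next lemma. It is an instance of the usual self-improvement of Muckenhoupt-type conditions; compare [1].

**Lemma 4.1.** *For $e\in\mathcal N_1(\nu)$ and $0<s\le t\le1$,*

$$
|e|_t\le C\,T_{1,t}(e),\qquad|e|_t\le C(t/s)^{a_\nu}|e|_s,
$$

*where $C$ depends only on $\nu$ and $t_1$.*

*Proof.* Let $W(t)=|e|_t^2$. For $t\le t_1$, the noise condition gives $W(t)\le(1+\nu)T_{1,t}(e)^2$ and $S_t(e)^2\le2a_\nu W(t)$. The function $W$ is continuous and locally piecewise linear, with $tW'(t)=S_t(e)^2$ away from the eigenvalues. Thus $t^{-2a_\nu}W(t)$ is nonincreasing on $(0,t_1]$. For $t\ge t_1$, use $W(t_1)\le W(t)\le W(t_1)/t_1$ and the monotonicity of $T_{1,t}$. $\square$

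By (2.4), (4.1) and Lemma 4.1, each $\psi_{\nu,\mu_0}$ satisfies H1, H2 and H3(a). Since $w_\nu\le C\alpha^{-1/2}$, the choice $\alpha\asymp\eta^{1/b}$ gives $m_u(\eta)=O(\eta^\theta)$, so H4 holds too.

**Proposition 4.2.** *Let $\nu<\infty$, $w\in\{w_\nu,w_\infty\}$ and $\psi=w\,d_{\mu_0}$. Let $\mu\le\mu_0$ be finite, $\|x\|_\mu\le\rho$, $e\in\mathcal N_1(\nu)$ and $\|e\|\le\delta\le1$. Then $\psi(\cdot,Ax+e)$ has a minimizer. Every minimizer $\alpha^*$ satisfies*

$$
\psi(\alpha^*,Ax)\le C\delta\,w(\delta^{1/b}),\qquad
\|R_{\alpha^*}e\|\le\begin{cases}C\delta^\theta,&w=w_\infty,\\ C_\varepsilon\delta^{\theta-\varepsilon}\ \ (0<\varepsilon<\theta),&w=w_\nu.\end{cases}
$$

*The constants are uniform over these $x$ and $e$.*

*Proof.* Write $w(t)=t^{-a_\nu}\omega(t)$. In both cases $\omega$ is decreasing, and $\omega(t)\to\infty$ as $t\to0$. Put $U(t)=w(t)t^b$ and $V(t)=w(t)|e|_t$. By (4.1) and Lemma 4.1,
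$$\psi(\alpha,Ax)\le CU(\alpha),\qquad\psi(\alpha,e)\asymp V(\alpha).$$
The explicit form of $w$ and Lemma 4.1 also give

$$
U(s)\le CU(t),\qquad V(s)\ge c\,\frac{\omega(s)}{\omega(t)}\,V(t)\qquad(s\le t\le1). \tag{4.3}
$$

Hence $\psi(\alpha,Ax+e)\to\infty$ as $\alpha\to0$, and a minimizer exists by lower semicontinuity.

By (2.4) and continuity, there is $\hat t\in(0,\delta^{1/b}]$ with $|e|_{\hat t}=\hat t^{\,b}$. Put $\Delta=U(\hat t)=V(\hat t)$. Then $\Delta\le C\delta\,w(\delta^{1/b})$. Testing with a point of $M\cap[c_0\hat t,\hat t]$ shows that $\psi(\alpha^*,Ax+e)\le C\Delta$.

We distinguish two cases as in [10, Theorem 3.12]. If $\alpha^*\le\hat t$, then $\psi(\alpha^*,Ax)\le C\Delta$ by (4.3). If $\alpha^*\ge\hat t$, then $\psi(\alpha^*,e)\le C\Delta$. By the triangle inequality, both bounds hold in either case. This proves the first estimate.

If $\alpha^*\le\hat t$, then $V(\alpha^*)\le CV(\hat t)$ and (4.3) imply $\omega(\alpha^*)\le C\omega(\hat t)$. Hence $\alpha^*\ge c\hat t$ for $w=w_\infty$, and $\alpha^*\ge c_\varepsilon\hat t^{\,1+\varepsilon}$ for $w=w_\nu$. The second estimate now follows from $\hat t\le\delta^{1/b}$ and

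$$
\|R_{\alpha^*}e\|\le C\frac{|e|_{\alpha^*}}{\sqrt{\alpha^*}}\le C\frac{\hat t^{\,b}}{\sqrt{\min\{\alpha^*,\hat t\}}}.\qquad\square
$$

**Theorem 4.3 (Sharpness).** *Let $0<\nu\le\infty$, let the filter have qualification $\mu_0\in(0,\infty]$, and put $\theta_0=\theta(\mu_0)$. Then the rule $\psi_{\nu,\mu_0}$ has profile*
$$\Gamma_\nu(\mu)=G_{\nu,\theta_0}(\theta)\qquad\text{for all }\mu>0.$$

*Proof.* Let $a=a_\nu$, with $a_\infty=1/2$, and let $b_0=\mu_0+1/2$. If $\nu=\infty$, the argument below applies to each finite noise constant.

Let $\mu\le\mu_0$ be finite, let $0\ne x\in X_\mu$, and put $D=d(\alpha^*,Ax)$. For every $\varepsilon>0$, Proposition 4.2 gives
$$(\alpha^*)^{-a}D\le C_\varepsilon\delta^{1-a/b-\varepsilon}.$$
If $\mu_0<\infty$, then $D\ge(\alpha^*/2)^{b_0}\|Ax\|$, so $(\alpha^*)^{-a}\ge cD^{-a/b_0}$. If $\mu_0=\infty$, we use $(\alpha^*)^{-a}\ge1$ and read $a/b_0$ as zero. In both cases,

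$$
D^{1-a/b_0}\le C_\varepsilon\delta^{1-a/b-\varepsilon}.
$$

By (4.2) and (3.1), the approximation error has exponent at least
$$\theta\,\frac{1-a/b}{1-a/b_0}=G_{\nu,\theta_0}(\theta).$$
The propagated data error has exponent at least $\theta$. Thus $\Gamma_\nu(\mu)\ge G_{\nu,\theta_0}(\theta)$ for $\mu\le\mu_0$. For $\mu>\mu_0$ the same follows from $X_\mu\subset X_{\mu_0}$.

By Corollary 3.7, $\Gamma_\nu\le G_{\nu,\theta_1}$ for some $\theta_1\ge\theta_0$. If $\theta_1>\theta_0$, then $G_{\nu,\theta_1}<G_{\nu,\theta_0}$ on $(0,\theta_0)$, which contradicts the estimate just proved. So $\theta_1=\theta_0$. $\square$

## 5. Case studies

We call a profile *maximal* if it belongs to a rule satisfying Assumption 2.3 and no other such rule, for the same filter, has a profile that is everywhere at least as large and somewhere larger.

### 5.1. Iterated Tikhonov regularization

**Theorem 5.1.** *For $m$-times iterated Tikhonov regularization and $0<\nu\le\infty$, the maximal profiles are exactly the curves $G_{\nu,\theta_0}$ with $0<\theta_0\le\theta(m)$.*

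*Proof.* These curves are pairwise incomparable, and they are attained by Theorem 4.3. By Corollary 3.7, it remains to check that the classical saturation bound [5, 6] persists for restricted noise.

Take $x=\phi_1$ and $e=c\delta\sum_{i\ge K}2^{-\varepsilon i}\chi_i$, with $K$ fixed and large and $\varepsilon$ small. This noise is admissible by Lemma 3.1(i). By (2.3), the error is at least $c\alpha^m$ for every $\alpha$, and at least $c\delta\alpha^{\varepsilon-1/2}$ for $\alpha\le2^{-K}$. Every rule therefore has exponent at most $m/(m+1/2-\varepsilon)$ at $\phi_1$. Let $\varepsilon\to0$. $\square$

For $\mu<m$, even the smallest of the exponents $G_{\nu,\theta(m)}(\theta)$, namely $\theta^2/\theta(m)$, exceeds the exponent $\theta\mu/m$ of [10]. The ratio is $(2m+1)/(2\mu+1)$.

### 5.2. Landweber iteration and spectral cutoff

For these two methods, Corollary 3.7 and Theorem 4.3 show that the maximal profiles are all the curves $G_{\nu,\theta_0}$ with $0<\theta_0\le1$. For the standard weight we can determine the error up to constants. Put

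$$
\varphi(\delta)=\begin{cases}\delta^{\theta^2}|\log\delta|^{-\theta/2}&\text{for Landweber iteration},\\ \delta^{\theta^2}&\text{for spectral cutoff}.\end{cases}
$$

**Theorem 5.2.** *Let $\mu>0$ and $0<\nu<\infty$. Let $\mathcal B$ be a closed ball of positive radius in $X_\mu$ with $0\notin\mathcal B$. For all sufficiently small $\delta$, the following hold.*

*(i) The heuristic discrepancy rule satisfies $\sup_{x\in\mathcal B}E_\nu(x,\delta)\le C\varphi(\delta)$.*

*(ii) Let $\psi$ satisfy H1–H3 with $w=\alpha^{-1/2}$, and suppose that*

$$
\psi(\alpha,Ax)\le C\alpha^{-1/2}\|R_\alpha Ax-x\|\qquad(x\in X,\ \alpha\in M). \tag{5.1}
$$

*Then $\sup_{x\in\mathcal B}E_\nu(x,\delta)\ge c\,\varphi(\delta)$.*

Condition (5.1) is weaker than [10, (4.10)]. Part (ii) applies to all Hanke–Raus rules, including the one in (i), and to the quasi-optimality rule for Landweber iteration. By Remark 3.8, it remains true if the noise is also restricted to $\mathcal N_2(41B^2)$.

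*Proof.* (i) Proposition 4.2 and (4.2) bound the error by $C(D^\theta+\delta^\theta)$, where

$$
D=\|r_{\alpha^*}(AA^*)Ax\|\le C\sqrt{\alpha^*}\,\delta^\theta .
$$

For spectral cutoff, use $\alpha^*\le1$. For Landweber iteration, note that $\|Ax\|\ge c$ on $\mathcal B$, because $\mathcal B$ is weakly compact and does not contain zero. Therefore
$$c(1-\lambda_1)^{1/\alpha^*}\le D\le C\delta^\theta.$$
It follows that $\alpha^*\le C/|\log\delta|$, and hence $D\le C\delta^\theta|\log\delta|^{-1/2}$.

(ii) Choose a finite expansion $u$ in the interior of $\mathcal B$, and $\rho>0$ such that the ball of radius $\rho$ around $u$ lies in $\mathcal B$. Apply Proposition 3.4 with $a=1/2$ and $\delta\le\eta\le\eta_0$. If $\sup_{\mathcal B}E_\nu(\cdot,\delta)\le c\eta^\theta$, with $c$ from that proposition, then

$$
c\,\delta^\theta\le\psi(\alpha^*(y),y)\le\kappa\,m_u(\eta). \tag{5.2}
$$

For spectral cutoff, (5.1) gives $d(\alpha,Au)=0$ at some fixed $\alpha$, so $m_u(\eta)\le C\eta$. Thus (5.2) fails for $\eta=c'\delta^\theta$ if $c'$ is small.

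For Landweber iteration, (5.1) gives $d(\alpha,Au)\le C\exp(-c/\alpha)$. Taking $1/\alpha$ comparable to a large multiple of $|\log\eta|$ yields $m_u(\eta)\le C\eta|\log\eta|^{1/2}$. Thus (5.2) fails for $\eta=c'\delta^\theta|\log\delta|^{-1/2}$ if $c'$ is small.

In both cases $\delta\le\eta\le\eta_0$ for small $\delta$, and $\eta^\theta\asymp\varphi(\delta)$. $\square$

As an example, take Landweber iteration and $\mu=1/2$, where the optimal order is $\delta^{1/2}$. The bound in [10] is $|\log\delta|^{-1/2}$, while the exact order of the heuristic discrepancy rule is $\delta^{1/4}|\log\delta|^{-1/4}$. If the noise is known to lie in $\mathcal N_1(1)$, the weight $w_1$ raises the exponent to $3/8$. No rule satisfying Assumption 2.3 exceeds $3/8$ while keeping exponent $1$ on $X_\infty\setminus\{0\}$.

## 6. Discussion

The loss has a simple cause. A solution may consist of a very smooth part and a small rough part, separated by a long spectral gap. To resolve the rough part, the functional must prefer a small parameter to the parameters in the gap. It then also prefers that small parameter when the data consist of the smooth part and suitably decaying noise. The constant $\nu$ limits how fast admissible noise can decay, which is why it appears in the exponent. The form of Theorem 3.6, where a fast rate at smooth solutions forces a slow rate nearby, is reminiscent of the constrained risk inequality of Brown and Low [4]. Our argument, however, compares values of a functional at two different data vectors and does not use statistical indistinguishability.

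The upper bounds in [10] suggested that filters with low qualification are better suited to noise level-free rules. Theorem 4.3 shows that the relevant saturation is that of the functional. With $d_{\mu_0}$, Landweber iteration and spectral cutoff have the same profile as any other filter of qualification $\mu_0$. The theorem also shows that a bound on $\nu$ can improve the rate, although such a bound contains no information on the size of the noise.

Several limits should be kept in mind. The profiles describe exponents and ignore factors $\delta^{o(1)}$; only Theorem 5.2 is sharp up to constants. The lower bounds use (2.1) and are worst-case statements over the noise class, so they do not describe the average error for a fixed noise distribution. They concern global minimizers of functionals satisfying the stated hypotheses. We make no claim about the L-curve functional, about rules that modify the minimizer afterwards, or about rules that select among local minimizers, such as those in [16]. For operators satisfying (2.1), any rule that is order optimal for two smoothness indices under the noise condition alone must lie outside the class of Assumption 2.3.
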